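# The Statistical Price of Soft Interventions in Linearly Mixed Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately latent causal variables can be recovered from finitely many samples of an unknown linear mixture, given one soft intervention per node. Varıcı et al. (2023) showed that, for sufficiently nonlinear mechanisms, exact score functions reveal the latent graph and each variable up to mixing with the nodes that surround it. We consider $\beta$-Hölder densities with $\beta>1$, in-degree at most $k$, and $N$ samples per environment. The minimax rate for their recovery guarantee is then
$$\rho_N=N^{-\min\{1/2,\;4\beta/(4\beta+k)\}},$$
with no logarithmic factor. Hence the parametric rate is attainable exactly when $k\le4\beta$. The lower bound holds for additive Gaussian noise models. It also holds for a node that is not surrounded, in models where every intervention shifts the mean of its target and all other interventions are hard. If the one soft intervention is made hard, the rate becomes $N^{-1/2}$ for every $k$. The matching estimator does not estimate any score function.

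## 1 Introduction

*Causal representation learning* (CRL) seeks latent variables, and the directed acyclic graph (DAG) relating them, from transformed observations. For linear transformations, Varıcı et al. (2023) proved that soft interventions are almost as informative as hard ones. Under a nonlinearity condition, both reveal the DAG, and both reveal every *non-surrounded* variable up to scale. The remaining ambiguity under soft interventions is unavoidable in general (Jin and Syrgkanis, 2024).

These results take exact score functions as input. We ask how far they can be strengthened into guarantees from samples. The target is a finite matrix, so one might expect an error of order $N^{-1/2}$ under either kind of intervention. We show that this fails for soft interventions.

The obstruction is as follows. Consider a path $1\to2\to3$ in which the absence of the edge $1\to3$ is all that keeps node 1 from surrounding node 2. The mechanism of node 2 can write information about $Z_1$ into the fine-scale position of $Z_2$, and the mechanism of node 3 can read it back. The code can vary with the parents that the two nodes share. Until the sample is large enough to detect the code, the system behaves as if the edge $1\to3$ were present, and $Z_2$ cannot be told from $Z_2+\theta Z_1$ for small $\theta$. A hard intervention on node 2 closes this channel, but a soft one need not.

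Our contributions are the following.

- **Lower bound.** No estimator achieves mixing consistency at a rate faster than $\rho_N$, even if the graph and all but one of the latent variables are revealed (Theorem 1).
- **Matching upper bound.** One estimator recovers the unknown graph and attains $\rho_N$ over the whole class (Theorem 2). The sample complexity for accuracy $\epsilon$ is therefore $\Theta(\epsilon^{-\max\{2,\,1+k/(4\beta)\}})$.
- **Separation of soft and hard interventions.** Under mean shifts, recovery up to ancestors has rate $N^{-1/2}$, and so does recovery up to scale of every hard-intervened variable (Theorem 3). The lower bound persists under mean shifts, so in that class the whole extra cost comes from removing ancestors at soft-intervened nodes.

| | Latent model | Interventions | Recovery | Error |
|---|---|---|---|---|
| Varıcı et al. (2023, 2025) | Nonlinear | Soft | Mixing consistency | Population result |
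| Acartürk et al. (2024) | General, with estimable scores | Soft | Up to parents | $O(N^{-1/4})$ |
| Lee et al. (2026) | Linear | Multi-node, edge-removing | Scaling | $\tilde O(N^{-1/2})$ |
| This paper | Hölder, nonlinear | Soft | Mixing consistency | $\Theta(\rho_N)$ |
| | Same, with mean shifts | Soft | Mixing consistency | $\Theta(\rho_N)$ |
| | Same, with mean shifts | Hard | Scaling | $\Theta(N^{-1/2})$ |

*Table 1: Guarantees for linear transformations. The model classes differ between studies.*

## 2 Related Work

**Identifiability from interventions.** Squires et al. (2023) treat linear latent models. Zhang et al. (2023) identify ancestral relations from soft interventions. Surrounded nodes and mixing consistency are due to Varıcı et al. (2023), and are developed by Varıcı et al. (2025) and Jin and Syrgkanis (2024). Our Lemma 1 and the population argument inside Lemma 2 come from this line of work.

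**Finite-sample CRL.** The closest study is that of Acartürk et al. (2024). Using a kernel score estimator, it obtains error $O(N^{-1/4})$ for recovery up to mixing with parents. It does not require our nonlinearity condition. Lee et al. (2026) obtain near-parametric rates for linear latent models. To our knowledge, the minimax rate for linear mixing with nonparametric mechanisms was not known, nor was any separation in rate between soft and hard interventions.

**Functional estimation.** The exponent $4\beta/(4\beta+k)$ is classical for nonlinear functionals in $k$ dimensions (Birgé and Massart, 1995; Robins et al., 2008). We borrow several techniques:

- Third-order corrections with truncated resolutions follow Kerkyacharian and Picard (1996) and Robins et al. (2008). Lemma 4 is a result of their type, proved here in the form we need.
- Perturbing two nuisance functions with the same random signs follows Robins et al. (2009). The $\chi^2$ calculation is Ingster's method (Ingster and Suslina, 2003).
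- Hiding information in the fine digits of a conditioning variable appears in Shah and Peters (2020).
- Searching over shrinking nets goes back to Le Cam (1973).

The new ingredients are constructions that imitate a change of the mixing matrix in all environments at once, and a linear stability bound that conditions only on parent sets.

## 3 Problem Setting

**Notations.** Let $[n]=\{1,\dots,n\}$, $Q=[-1,1]^n$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The matrix norm $\|\cdot\|$ is the Frobenius norm. The Hölder norm $\|g\|_\beta$ is the largest supremum of a derivative of order at most $\lceil\beta\rceil-1$, plus the largest $(\beta-\lceil\beta\rceil+1)$-Hölder seminorm of a derivative of that order. We fix $\beta>1$ and $2\le k\le n-3$. Constants $c,C>0$ may change between lines and depend only on $n,k,\beta$ and the class constant $L$ below.

**The data generating process.** We observe $X=TZ$, where $Z\in\mathbb R^n$ is latent and $T\in\mathbb R^{d\times n}$ has rank $n$. We take $d=n$ without loss of generality. For upper bounds, $n$ samples span the image of $T$ almost surely, and we pass to an orthonormal basis of it. For lower bounds, we pad $X$ with zeros.

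**Latent causal structure and interventions.** A DAG $G$ on $[n]$ has parent, child and ancestor sets $\mathrm{pa}(i),\mathrm{ch}(i),\mathrm{an}(i)$. A bar adds $i$ itself to the set. The latent densities in environment $0$ and in environment $i\in[n]$ are
$$p^0(z)=\prod_jp_j(z_j\mid z_{\mathrm{pa}(j)}),\qquad p^i(z)=q_i(z_i\mid z_{\mathrm{pa}(i)})\prod_{j\ne i}p_j(z_j\mid z_{\mathrm{pa}(j)}).$$
All mechanisms are positive and continuously differentiable. Each node is named after the environment that targets it, so the labels reveal no causal order. A general $q_i$ is a *soft* intervention. It is *hard* if it does not depend on $z_{\mathrm{pa}(i)}$. We receive $N$ independent samples from each environment.

**Score function.** Write $s^m=\nabla\log p^m$. The ratio $p^i/p^0=q_i/p_i$, and hence $s^i-s^0$, depends only on $z_{\overline{\mathrm{pa}}(i)}$.

## 4 Statement of the Objective

**Definition 1 (Surrounded node; Varıcı et al., 2023).** Let $\mathrm{sur}(i)=\{j\neq i:\overline{\mathrm{ch}}(i)\subseteq\mathrm{ch}(j)\}$. Node $i$ is *surrounded* if this set is nonempty.

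By acyclicity,
$$j\in\overline{\mathrm{sur}}(i)\iff\text{every set }\overline{\mathrm{pa}}(m)\text{ that contains }i\text{ also contains }j.\tag{1}$$
Let $\mathcal A(G)$ be the space of matrices $B$ with $B_{ij}=0$ for $j\notin\overline{\mathrm{sur}}(i)$. We decompose any matrix orthogonally as $E=E^\parallel+E^\perp$, with $E^\parallel\in\mathcal A(G)$.

**Recovery fidelity measures.** An estimator returns an encoder $\hat A$ and sets $\hat Z=\hat AX$. Define
$$\ell_{ij}=\frac{|[\hat AT]_{ij}|}{|[\hat AT]_{ii}|},\qquad \ell_{\rm mix}=\max_i\max_{j\notin\overline{\mathrm{sur}}(i)}\ell_{ij},$$
where $\ell_{ij}=\infty$ if the denominator vanishes. Thus $\ell_{ij}$ is the relative contamination of $\hat Z_i$ by $Z_j$. *Mixing consistency* means $\ell_{\rm mix}=0$. *Scaling consistency* means $\ell_{ij}=0$ for all $j\ne i$.

**Objective.** We seek the smallest order of $\ell_{\rm mix}$ that can be guaranteed uniformly over the class defined next.

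## 5 Conditional Moments and Their Properties

### 5.1 Assumptions and Properties

**Assumption A (Regularity).** The in-degrees are at most $k$, and the singular values of $T$ lie in $[1/L,L]$. In every environment, $\|\langle z\rangle^{n+6}p^m\|_\beta\le L$, and $p^m\ge1/L$ on $Q$.

**Assumption B (Score changes).** For all $i\in[n]$ and $v\in\mathbb R^n$,
$$\int_Q\big(v^\top(s^i-s^0)\big)^2dz\ \ge\ \frac1L\sum_{j\in\overline{\mathrm{pa}}(i)}v_j^2 .$$

Let $\mathcal M(L)$ be the class of models satisfying A and B. The next assumption is used only where stated.

**Assumption C (Mean shifts).** $|\mathbb E^iZ_i-\mathbb E^0Z_i|\ge1/L$ for all $i\in[n]$.

The first two lemmas describe the ambiguity in the model and localize the problem.

**Lemma 1 (Reparametrization).** The space $\mathcal A(G)$ is closed under products, and its elements are triangular in every causal order. For invertible $B\in\mathcal A(G)$, replacing $(Z,T)$ by $(BZ,TB^{-1})$ gives a model with the same graph, targets and observed laws.

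*Proof.* See Appendix A.1.

**Lemma 2 (Localization).** There is a constant $L'$ such that, for every $\eta>0$, the following holds for some $\eta'>0$. Let two models in $\mathcal M(L)$ have parameters $(G,T)$ and $(\tilde G,\tilde T)$, and let their observed laws be within bounded-Lipschitz distance $\eta'$ in each environment. Then $\tilde G=G$. Moreover, some $B\in\mathcal A(G)$ with singular values in $[L^{-2},L^2]$ satisfies $\|\tilde T^{-1}-BT^{-1}\|\le\eta$, and the model $(BZ,TB^{-1})$ belongs to $\mathcal M(L')$.

*Proof.* See Appendix A.2.

Next we measure how far an encoder is from being valid. Fix a causal order for each DAG. Write $\prec i$ for the set of nodes before $i$, and $\preceq i$ for this set with $i$ added. A *test* is a tuple $\tau=(i,m,\phi,\psi)$, where $\phi(y_{\prec i})$ and $\psi(y_i)$ are smooth and compactly supported in the corresponding open cubes $(-1,1)^{\prec i}$ and $(-1,1)$. For the first node, $\phi=1$. Put $m'=i$ if $m=i$, and $m'=0$ otherwise. For $Y=AX$, define
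$$\Phi_\tau(A)=\mathbb E^m\Big[\phi(Y_{\prec i})\big(\psi(Y_i)-\mathbb E^{m'}[\psi(Y_i)\mid Y_{\mathrm{pa}(i)}]\big)\Big].$$

**Lemma 3 (Linear stability).** For each $G$ there are a finite set of tests and a constant $\eta_0>0$ with the following property. Let $D(A)=\max_\tau|\Phi_\tau(A)|$ over this set. For every model in $\mathcal M(L')$ with graph $G$ and every $A=(I+E)T^{-1}$ with $\|E\|\le\eta_0$,
$$c\|E^\perp\|\le D(A)\le C\|E^\perp\|.$$
The densities of $AX$ also satisfy the two density bounds in Assumption A, with $C$ in place of $L$.

*Proof.* See Appendix A.3.

**Lemma 4 (Estimating the moments).** In the setting of Lemma 3, for each given $A$ there is an estimator from $N$ samples per environment with $\mathbb E|\hat D(A)-D(A)|\le C\rho_N$.

*Proof.* See Appendix A.4.

### 5.2 Interpreting the Assumptions

Assumption B is Assumption 3 of Varıcı et al. (2023) with a margin. Their assumption says that $v^\top(s^i-s^0)$ is not identically zero when $v_{\overline{\mathrm{pa}}(i)}\ne0$. The corresponding quadratic forms on $\mathbb R^{\overline{\mathrm{pa}}(i)}$, integrated over growing cubes, then have decreasing kernels with trivial intersection. They are therefore positive definite on some cube.

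After rescaling $Z$, every model of theirs with in-degree at most $k$ and finite weighted Hölder norms thus lies in some $\mathcal M(L)$. Our lower bound keeps $L$ fixed, so it is not caused by weak interventions or vanishing nonlinearity.

## 6 The Algorithm

The algorithm knows $n,k,\beta,L$ and a failure probability $\delta$. Its constants $\eta,c_1,C_1,C_\delta$ are fixed in Appendix B.2.

**Step 1 – Pilot model.** Use half of the samples. Among a fixed countable dense family of observed laws from $\mathcal M(L)$, choose one that minimizes, up to $1/N$, the largest bounded-Lipschitz distance to the empirical laws. Let $\hat G$ and $\tilde T$ be the parameters of a model generating it. Put $A_0=\tilde T^{-1}$.

**Step 2 – Sample allocation.** Let $r_t=2^{-t}\eta$, and let $S$ be the largest integer with $r_S\ge C_\delta\rho_N$. Give stage $t\in\{0,\dots,S-1\}$ a fresh batch of $N_t=\lfloor N/(4(S-t)^2)\rfloor$ samples per environment. The batches total less than $N/2$.

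**Step 3 – Local search.** At stage $t$, take a net of bounded size and mesh $c_1r_t/(4C_1)$ in the ball of radius $r_t$ about $A_t$. Using the tests for $\hat G$, let $A_{t+1}$ minimize $\hat D$ over the net.

**Step 4 – Latent estimates.** Return $\hat G$ and $\hat A=A_S$.

## 7 Minimax Results

### 7.1 Estimation with Soft Interventions

**Theorem 1 (Lower bound).** There is $L_0=L_0(n,k,\beta)$ such that, for $L\ge L_0$ and all large $N$,
$$\inf_{\hat A}\ \sup_{\mathcal M(L)}\ \mathbb P(\ell_{\rm mix}\ge c\rho_N)\ge\frac13 .$$
The bound holds for the single term $\ell_{21}$ of $\ell_{\rm mix}$, with $G$ known and $X_j=Z_j$ for all $j\neq2$, in each of the following subclasses.

- **(a)** Assumption C holds, node 2 is not surrounded, and every intervention except the one on node 2 is hard.
- **(b)** All mechanisms have additive Gaussian noise, and node 1 is not an ancestor of node 2.

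*Proof.* See Appendix B.1.

Part (b) also applies to recovery up to parents or ancestors. In particular, the $N^{-1/4}$ rate of Acartürk et al. (2024) cannot extend to these Hölder classes when $k>12\beta$, whichever score estimator is used.

**Theorem 2 (Upper bound).** For every $L$ and $\delta\in(0,1)$ there is a constant $C'_\delta$ such that, for all large $N$, the algorithm satisfies
$$\inf_{\mathcal M(L)}\ \mathbb P\big(\hat G=G\ \text{ and }\ \ell_{\rm mix}\le C'_\delta\rho_N\big)\ge1-\delta .$$

*Proof.* See Appendix B.2.

### 7.2 Estimation with Hard Interventions

The next result is elementary and supplies the other side of the separation. It combines mean differences with the decorrelation step of Varıcı et al. (2025).

**Theorem 3 (Parametric rates under mean shifts).** There is an estimator such that, uniformly over the models in $\mathcal M(L)$ satisfying Assumption C:

1. $\ell_{ij}=O_{\mathbb P}(N^{-1/2})$ whenever $j\notin\overline{\mathrm{an}}(i)$.
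2. $\ell_{ij}=O_{\mathbb P}(N^{-1/2})$ for all $j\ne i$ whenever the intervention on $i$ is hard.

For $L\ge L_0$, the rate $N^{-1/2}$ for scaling consistency cannot be improved, even if all interventions are hard.

*Proof.* See Appendix B.3.

For example, take $\beta=2$ and $k=32$ under Assumption C. A non-surrounded variable can be recovered to accuracy $\epsilon$ from order $\epsilon^{-2}$ samples if its intervention is hard. If that one intervention is soft, order $\epsilon^{-5}$ samples are necessary and sufficient in the worst case.

## 8 Conclusion and Future Work

Soft and hard interventions identify non-surrounded variables equally well in the population. With finite samples their minimax rates separate exactly when $k>4\beta$, in the class with mean shifts. The rate for soft interventions depends on the in-degree and not on the latent or ambient dimension.

The result concerns fixed $n$ and the worst graph of a given in-degree. The constants in the upper bound come from compactness, and we do not claim that the estimator is computationally efficient. Efficient estimation, adaptation to $\beta$, and the exact exponent for each individual graph remain open.

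## Appendix A. Proofs of the Conditional Moment Properties

**Compactness.** Assumption A gives $p^m+|\nabla p^m|\le C\langle z\rangle^{-n-6}$. Since $\beta>1$, it also makes the gradients equicontinuous. By Arzelà–Ascoli, every sequence of models has a subsequence along which $G$ is constant, $T$ converges, and the densities and their gradients converge uniformly.

The limit densities may vanish outside $Q$. They retain the decay bound, the lower bound on $Q$, Assumption B, and the identity
$$p^0\,\partial_lp^i=p^i\,\partial_lp^0\quad\text{on }\mathbb R^n,\qquad l\notin\overline{\mathrm{pa}}(i).\tag{2}$$

### A.1 Proof of Lemma 1

The relation in (1) is transitive, so $\mathcal A(G)$ is closed under products. Triangularity follows from $\mathrm{sur}(i)\subseteq\mathrm{pa}(i)$.

If $l\in\mathrm{pa}(i)$ and $j\in\mathrm{sur}(l)$, then $j\in\mathrm{pa}(i)$. Hence, for $y=Bz$, the vector $y_{\mathrm{pa}(i)}$ is an invertible linear function of $z_{\mathrm{pa}(i)}$. Also, $y_i-B_{ii}z_i$ is a linear function of $z_{\mathrm{pa}(i)}$. Thus $p_i/|B_{ii}|$ and $q_i/|B_{ii}|$ are conditional densities of $y_i$ given $y_{\mathrm{pa}(i)}$. Since $|\det B|=\prod_i|B_{ii}|$, their products are the densities of $BZ$. ∎

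### A.2 Proof of Lemma 2

Suppose the conclusion fails for some $\eta$ along pairs of models, indexed by $t$, whose distance tends to zero. Pass to limits, which have equal observed laws. For the limiting matrices put $B=\tilde T^{-1}T$. Its singular values lie in $[L^{-2},L^2]$, and $p^m(z)=|\det B|\,\tilde p^m(Bz)$.

Let $l\notin\overline{\mathrm{pa}}_G(i)$. By (2), $(Be_l)^\top(\tilde s^i-\tilde s^0)=0$ on $Q$. Assumption B for the second limit gives
$$B_{jl}\ne0\ \text{ and }\ j\in\overline{\mathrm{pa}}_{\tilde G}(i)\quad\Longrightarrow\quad l\in\overline{\mathrm{pa}}_G(i).\tag{3}$$

Since $\det B\ne0$, some permutation $\nu$ has $B_{j,\nu(j)}\ne0$ for all $j$. Taking $i=j$ in (3) gives $\nu(j)\in\overline{\mathrm{pa}}_G(j)$, so acyclicity forces $\nu$ to be the identity. Taking $l=j$ now shows that $\tilde G\subseteq G$. By symmetry, $\tilde G=G$. Then (1) and (3) give $B\in\mathcal A(G)$.

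With this fixed $B$, we have $\tilde T_t^{-1}-BT_t^{-1}\to0$. The densities of $BZ_t$ converge in $C^1$ to $\tilde p^m$, so they eventually satisfy the lower bound on $Q$ and Assumption B with constant $2L$. The remaining bounds hold with a constant depending only on $n,\beta,L$, because $B$ and $B^{-1}$ are bounded. Taking $L'$ to be the larger constant gives a contradiction. ∎

### A.3 Proof of Lemma 3

**Reduction and upper bound.** Write $I+E=(I+H)B$, where $B=I+E^\parallel$ and $H=E^\perp B^{-1}$. For $\|E\|\le1/2$,
$$\|H-E^\perp\|\le2\|E\|\,\|E^\perp\|.\tag{4}$$
In this proof, $p^m$ denotes the density of $BZ$ and $\check p^m$ the density of $AX=(I+H)BZ$. Differentiating the density of $(I+sH)BZ$ in $s\in[0,1]$ gives
$$|\check p^m(y)-p^m(y)|\le C\|H\|\langle y\rangle^{-n-5}.\tag{5}$$
Likewise, $p^m$ differs from the density of $Z$ by $O(\|E\|)$. For small $\eta_0$, all these densities are therefore at least $1/(2L')$ on $Q$. The weighted Hölder bound survives a well-conditioned linear change of variables. This proves the last claim of the lemma.

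By (5), each marginal density changes by $O(\|H\|)$, and so does each conditional density on $Q$. Now
$$\Phi_\tau(A)=\int\phi\,\psi\ \check p^m(y_{\prec i})\big[\check p^m(y_i\mid y_{\prec i})-\check p^{m'}(y_i\mid y_{\mathrm{pa}(i)})\big]\,dy_{\preceq i}.\tag{6}$$
By Lemma 1, the bracket vanishes when $\check p$ is replaced by $p$. Hence $|\Phi_\tau(A)|\le C_\tau\|E^\perp\|$.

**Lower bound.** Enumerate a countable family of tests such that, for each $(i,m)$, the products $\phi\psi$ span a dense subspace of the continuous functions vanishing on the boundary of the cube. Suppose that no finite subfamily and no constants work. Then for every $t$ there are a model and a matrix $E_t$ with $\|E_t\|\le1/t$ such that the first $t$ tests satisfy $|\Phi_\tau|<\|E_t^\perp\|/t$.

Pass to a subsequence along which the densities of $Z_t$ converge in $C^1$. Since $B_t\to I$, the densities of $B_tZ_t$ have the same limits, which we call $p^m$. We may also assume that $H_t/\|H_t\|$ converges to a matrix $H_*$. By (4), $\|H_*\|=1$ and $H_*^\parallel=0$. Moreover,
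$$\frac{\check p^m_t-p^m_t}{\|H_t\|}\ \longrightarrow\ \dot p^m:=-(H_*y)^\top\nabla p^m-\operatorname{tr}(H_*)\,p^m$$
pointwise, and (5) dominates the convergence.

For $V\subseteq[n]$, define the continuous function
$$\Lambda_V^m(y_V)=\frac{\int\dot p^m\,dy_{V^c}}{\int p^m\,dy_{V^c}}\qquad\text{on }Q.$$
Note that $\Lambda^m_\emptyset=0$. By the quotient rule, the difference quotient of the conditional density of $y_i$ given $y_V$ converges boundedly on $Q$ to $p^m(y_i\mid y_V)(\Lambda^m_{V\cup\{i\}}-\Lambda^m_V)$.

Divide (6) by $\|H_t\|$ and pass to the limit. Using $p^m(y_i\mid y_{\prec i})=p^{m'}(y_i\mid y_{\mathrm{pa}(i)})>0$ on $Q$, and the density of the tests, we obtain
$$\Lambda^m_{\preceq i}-\Lambda^m_{\prec i}=\Lambda^{m'}_{\overline{\mathrm{pa}}(i)}-\Lambda^{m'}_{\mathrm{pa}(i)}\qquad\text{on }Q,\ \text{for all }i,m.$$
Sum this identity over the nodes. The left side telescopes to $\dot p^m/p^m$. The right sides for environments $i$ and $0$ differ only in the summand for node $i$. Therefore
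$$\frac{\dot p^i}{p^i}-\frac{\dot p^0}{p^0}=-(H_*y)^\top(s^i-s^0)(y)$$
depends on $Q$ only on $y_{\overline{\mathrm{pa}}(i)}$.

The same is true of $s^i-s^0$. Varying $y_l$ for $l\notin\overline{\mathrm{pa}}(i)$ thus gives $(H_*e_l)^\top(s^i-s^0)=0$ on $Q$. By Assumption B, $[H_*]_{jl}=0$ for all $j\in\overline{\mathrm{pa}}(i)$. By (1), $H_*\in\mathcal A(G)$. This contradicts $H_*^\parallel=0$ and $\|H_*\|=1$. ∎

### A.4 Proof of Lemma 4

It suffices to treat one test and large $N$. We split the sample into a bounded number of independent parts as needed. The term $\mathbb E^m[\phi\psi]$ is estimated by a sample mean.

Let $W=Y_{\mathrm{pa}(i)}\in\mathbb R^r$, where $r\le k$. If $r=0$, the other term is a product of two bounded means. Otherwise, choose a smooth cutoff $\chi$ supported in $(-1,1)^r$ and equal to one on the projection of the support of $\phi$. The other term equals $\int ab/f$, where
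$$f=p_W^{m'},\qquad a=p_W^m\,\mathbb E^m[\phi\mid W],\qquad b=\chi f\,\mathbb E^{m'}[\psi\mid W].$$
These functions are integrals of the joint densities against smooth bounded weights, so their Hölder norms are bounded. Both $a$ and $b$ are supported in $Q_r=[-1,1]^r$, and $f\ge c$ there.

Call a function $g$ *sampled* if $\|g\|_\beta\le C$, its support lies in $2Q_r$, and we have at least $cN$ independent copies of a pair $(W',\omega)$ such that:

- $|\omega|\le C$, and $W'$ has a density bounded by $C$;
- $\mathbb E[\omega\,h(W')]=\int gh$ for every bounded $h$.

The functions $a$ and $b$ are sampled. If $u$ is known, supported in $2Q_r$ and of bounded Hölder norm, then $uf$ is sampled. So is $u$, using uniform $W'$. A sum of two sampled functions is sampled, by choosing one with a fair coin and doubling the weight.

**Step 1: trilinear integrals.** We show that $\int g_1g_2g_3$ can be estimated with mean absolute error $C\rho$, where $\rho=\rho_N$, if the $g_j$ are sampled independently.

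Let $K$ be a bounded kernel supported in $Q_r$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_\lambda=\lambda^rK(\lambda\,\cdot)$. Define $\lambda_1\ge\lambda_2\ge\lambda_3\ge1$ by
$$\lambda_1^k=N^2\rho^2,\qquad\lambda_2^k=N^{3/2}\rho,\qquad\lambda_3^k=N.$$
Then $\lambda_1^{-2\beta}\le\rho$ and $\lambda_2^2\lambda_3\ge\lambda_1^2$. Write $g^{(j)}=K_{\lambda_j}*g$ and $e^{(j)}=g-g^{(j)}$, so that $|e^{(j)}|\le C\lambda_j^{-\beta}$. With sums over cyclic permutations of the subscripts,
$$g_1g_2g_3=g_1^{(2)}g_2^{(2)}g_3^{(2)}+\sum_{\rm cyc}e_1^{(2)}g_2^{(2)}g_3^{(2)}+\sum_{\rm cyc}\big(e_1^{(2)}e_2^{(2)}-e_1^{(1)}e_2^{(1)}\big)g_3^{(3)}+\mathrm{Rem},$$
$$\mathrm{Rem}=e_1^{(2)}e_2^{(2)}e_3^{(2)}+\sum_{\rm cyc}\Big[e_1^{(2)}e_2^{(2)}\big(g_3^{(2)}-g_3^{(3)}\big)+e_1^{(1)}e_2^{(1)}g_3^{(3)}\Big].$$
The remainder is supported in $3Q_r$ and bounded by $C(\lambda_2^{-2\beta}\lambda_3^{-\beta}+\lambda_1^{-2\beta})\le C\rho$.

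Expand the other terms using $e^{(j)}=g-g^{(j)}$. Products with two unsmoothed factors cancel. Each remaining monomial has resolutions $\mu_1\ge\mu_2\ge\mu_3$, where $\mu_1=\infty$ denotes an unsmoothed factor and
$$(\mu_2,\mu_3)\in\{(\lambda_2,\lambda_2),\ (\lambda_2,\lambda_3),\ (\lambda_1,\lambda_3)\}.$$
In every case, $\mu_2^r\le N^2\rho^2$ and $(\mu_2\mu_3)^r\le N^3\rho^2$.

Order the three samples accordingly, and let $K_\infty$ be the point mass at zero. The integral of the monomial is estimated without bias by averaging $\omega_1\omega_2\omega_3\,\mathcal K(W_1,W_2,W_3)$ over all triples, where
$$\mathcal K(w_1,w_2,w_3)=\int\prod_{j=1}^3K_{\mu_j}(x-w_j)\,dx .$$
We have $|\mathcal K|\le C(\mu_2\mu_3)^r$. The kernel vanishes unless $|w_1-w_2|_\infty\le2/\mu_2$ and $|w_j-w_3|_\infty\le2/\mu_3$ for $j=1,2$.

Hence the conditional expectation of $|\mathcal K|$ given one, two or three arguments has second moment at most $C$, $C\mu_2^r$ or $C(\mu_2\mu_3)^r$, respectively. Grouping pairs of triples by their shared indices bounds the variance by
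$$C\Big(\frac1N+\frac{\mu_2^r}{N^2}+\frac{(\mu_2\mu_3)^r}{N^3}\Big)\le C\rho^2 .$$

**Step 2: the denominator.** On a separate part of the sample, form kernel estimates of $a,b,f$ at resolution $\lambda=N^{1/(2\beta+k)}$. Their pointwise fourth-moment errors are at most
$$C\big(\lambda^{-4\beta}+(\lambda^r/N)^2\big)\le CN^{-4\beta/(2\beta+k)}\le C\rho .$$
Truncate the estimate of $f$ from below at $c$ and take ratios. This estimates $a/f$, $b/f$ and $1/f$ on $Q_r$ with the same order of error.

The first two targets lie in a known Hölder ball of functions supported in $Q_r$. The third agrees on $Q_r$ with a member of a known Hölder ball of functions supported in $2Q_r$: compose $f$ with a smooth function equal to $1/t$ for $t\ge c$, and multiply by a cutoff. Project the estimates onto these compact sets in $L^4(Q_r)$, which at most doubles the errors. Call the results $u,v,\gamma$. Then
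$$\frac{ab}f=(ub+va-uvf)+(a-uf)(b-vf)(2\gamma-\gamma^2f)+\frac{(a-uf)(b-vf)(1-\gamma f)^2}f .$$

Condition on $u,v,\gamma$. The integral of the first term is estimated by sample means. The second term is a product of three sampled functions, so Step 1 applies. The third is supported in $Q_r$ and bounded by $C|u-a/f|\,|v-b/f|\,|\gamma-1/f|^2$. By Hölder's inequality, its expected absolute integral is at most $C\rho$. ∎

## Appendix B. Proofs of the Minimax Results

### B.1 Proof of Theorem 1

**Reduction to testing.** Let $T_\theta=I-\theta e_2e_1^\top$. Under this mixing matrix, $\ell_{21}=|\hat A_{21}/\hat A_{22}-\theta|$. Suppose that two priors on models use $T_{\theta_0}$ and $T_{\theta_1}$, and that the resulting laws of the whole data set are within total variation $1/3$. The events $\{\ell_{21}<|\theta_0-\theta_1|/2\}$ for the two matrices are disjoint. So one of the models has
$$\mathbb P\big(\ell_{21}\ge|\theta_0-\theta_1|/2\big)\ge1/3.$$
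We construct such priors with separation $cN^{-4\beta/(4\beta+k)}$, and then with separation $cN^{-1/2}$.

#### B.1.1 Random Bumps

**Lemma 5.** Let $\xi=(\xi_{r,v})$ be independent variables, indexed by finitely many *layers* $r$ and countably many *cells* $v$. For each $r$, let the sets $\Omega_{r,v}$ be pairwise disjoint. Let $P^m_\xi$, $m=0,\dots,n$, be densities whose value at $z$ depends on $\xi_{r,v}$ only if $z\in\Omega_{r,v}$. Suppose that $P_\xi^m\ge\underline P^m>0$ and $|P^m_\xi-P^m_{\xi'}|\le\Delta^m$ for all $\xi,\xi'$. Put $b_{r,v}=\sum_m\int_{\Omega_{r,v}}(\Delta^m)^2/\underline P^m$, and assume $\sum_vb_{r,v}<\infty$. Then
$$\mathrm{TV}\Big(\mathbb E\bigotimes_m(P_\xi^m)^{\otimes N},\ \bigotimes_m(\mathbb EP_\xi^m)^{\otimes N}\Big)\le\sum_r\Big(e^{N^2\sum_vb_{r,v}^2/2}-1\Big)^{1/2}.$$

*Proof.* Let $P_r^m$ be the conditional mean of $P^m_\xi$ given layers $1,\dots,r$. Fix the layers before $r$. Then $P^m_r-P^m_{r-1}=\sum_vd^m_v$, where $d_v^m$ is supported in $\Omega_{r,v}$, depends only on $\xi_{r,v}$, has mean zero, and is bounded by $\Delta^m$.

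Let primes refer to an independent copy of layer $r$, and put $\Gamma_v=\sum_m\int d_v^md_v'^m/P^m_{r-1}$. The $\Gamma_v$ are independent and centered, with $|\Gamma_v|\le b_{r,v}$. The $\chi^2$ divergence of the mixture over layer $r$ from $\bigotimes_m(P^m_{r-1})^{\otimes N}$ satisfies
$$1+\chi^2=\mathbb E\prod_m\Big(\int\frac{P_r^mP_r'^m}{P^m_{r-1}}\Big)^N\le\mathbb E\,e^{N\sum_v\Gamma_v}\le e^{N^2\sum_vb_{r,v}^2/2}.$$
Here we used $1+x\le e^x$ and Hoeffding's lemma. Now apply $\mathrm{TV}\le\sqrt{\chi^2}$, average over the earlier layers, and sum over $r$. ∎

We need bumps whose squares sum to one and whose integrals vanish. Choose an even, nonnegative $w\in C_c^\infty(-1,1)$ with $\sum_{v\in\mathbb Z}w(t-v)^2=1$. Let $\vartheta$ be smooth, odd, and equal to the sign function outside a small interval. Then $\int w\sin(\lambda\vartheta)=0$ for all $\lambda$. The integral $\int w\cos(\lambda\vartheta)$ is positive at $\lambda=0$ and negative at $\lambda=\pi$, so it vanishes at some $\lambda$.

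Take $w\cos(\lambda\vartheta)$, $w\sin(\lambda\vartheta)$ and their translates by one. Their $k$-fold tensor products give functions $w_1,\dots,w_{4^k}$. Each is supported in an open cube of side two and integrates to zero in each coordinate, and
$$\sum_r\sum_{v\in2\mathbb Z^k}w_r(x-v)^2=1.$$
For independent, centered, uniformly bounded $\xi_{r,v}$ of variance one, define
$$F(x)=\sum_{r,v}\xi_{r,v}\,w_r(x/h-v).\tag{7}$$
The cells of one layer are disjoint cubes of side $2h$. For $h\le1$,
$$\mathbb EF=0,\quad\mathbb EF^2=1,\quad|F|\le C,\quad|\nabla F|\le C/h,\quad\|F\|_\beta\le Ch^{-\beta}.$$

For a small constant $\varepsilon\le1$, set
$$h=N^{-2/(4\beta+k)},\qquad\sigma=\varepsilon h^\beta,\qquad\theta=\sigma^2 .$$
Then $\theta=\varepsilon^2N^{-4\beta/(4\beta+k)}$, and
$$\|\sigma F\|_\beta\le C,\qquad\sigma F\to0\ \text{ in }C^1,\qquad N^2\sigma^4h^k=\varepsilon^4.\tag{8}$$
Fix an integer $J=J(k,\beta)$ with $\sigma^{J+1}=o(1/N)$. In the rest of Appendix B.1, constants do not depend on $\varepsilon$ or $L$.

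#### B.1.2 One Soft Intervention Among Hard Ones

**The base model.** Let $U$ be a block of $k-1$ nodes other than $1,2,3,4$. Set
$$\mathrm{pa}(2)=\{1\}\cup U,\qquad\mathrm{pa}(3)=\{2\}\cup U,\qquad\mathrm{pa}(4)=\{1,2\}.$$
All other nodes are roots. Node 1 is not a parent of 3, and no node of $U$ is a parent of 4. Hence $\mathrm{sur}(2)=\emptyset$.

Choose the following smooth functions:

- a positive density $\varphi$, constant on $[-1,1]$ and proportional to $e^{-t^2/2}$ outside $[-2,2]$;
- a function $\kappa$ supported in $(1/2,1)$, with $|\kappa|\le1/4$, $\int\kappa=0$ and $\int t\kappa(t)\,dt\ne0$;
- in each dimension $r\ge1$, a nonzero function $g$ with values in $[0,1]$ and support in $(-1/4,1/4)^r$. In dimension zero, $g=1$.

For every node, let
$$p_i=\varphi(z_i)\big(1+\kappa(z_i)\,g(z_{\mathrm{pa}(i)})\big),\qquad q_i=\varphi(z_i).$$
The function $p_i/q_i-1$ of $z_{\overline{\mathrm{pa}}(i)}$ is nonzero and compactly supported inside the cube. Its derivative in a nonzero direction therefore cannot vanish throughout the cube, and Assumption B holds with some constant. Assumption A is immediate. Assumption C follows from
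$$\mathbb E^0Z_i-\mathbb E^iZ_i=\varphi(0)\,\mathbb E^0g(Z_{\mathrm{pa}(i)})\int t\kappa(t)\,dt\ne0.$$
The first hypothesis is this model with $T=I$.

**The alternatives.** In the coordinates $z=T_\theta^{-1}x$, the first hypothesis has densities $P^m(z)=p^m(T_\theta z)$. Its factors are obtained by substituting $z_2-\theta z_1$ for $z_2$. They all respect $G$, except for
$$\varphi(z_3)\big(1+\kappa(z_3)\,g(z_2-\theta z_1,u)\big),\tag{9}$$
which contains the forbidden edge $1\to3$. We route this dependence through node 2.

Let $F_1,\dots,F_J$ be independent copies of (7) in the variables $(z_2,u)$, with random signs as coefficients. Keep only the cells that meet $[-1/4,1/4]^k$. For large $N$ the fields are supported in $[-1/3,1/3]^k$, and $\mathbb EF_l^2=1$ on the support of $g$.

Let $\alpha(t)=t\,\zeta(t/\log N)$, where $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Each derivative of $\alpha$ of positive order is bounded uniformly in $N$.

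The model $M_\xi$ has mixing matrix $T_\theta$ and the factors of $P^m$, with two changes. First, both mechanisms of node 2 are multiplied by
$$1+\sigma\sum_{l=1}^J\alpha(z_1)^lF_l(z_2,u).\tag{10}$$
Second, (9) is replaced by
$$\varphi(z_3)\Big(1+\kappa(z_3)\Big[g(z_2,u)+\sigma\sum_{l=1}^J\frac{(-1)^l\theta^{l-1}}{l!}\,\partial_{z_2}^lg(z_2,u)\,F_l(z_2,u)\Big]\Big).\tag{11}$$

**Membership in the class.** Since $\sigma(\log N)^J\to0$, the new factors are positive for large $N$. Factor (11) integrates to one because $\int\varphi\kappa=0$.

Wherever the perturbation in (10) is nonzero, $|z_2-\theta z_1|\le1/3+2\theta\log N\le1/2$. There, both unperturbed mechanisms of node 2 equal the constant $\varphi(0)$. Since $\int F_l\,dz_2=0$, both remain normalized.

Thus $M_\xi$ factorizes over $G$, and only its intervention on node 2 is soft. By (8) and the Gaussian tails, which absorb the powers of $z_1$, its weighted Hölder norms are uniformly bounded. Uniformly in $\xi$, its densities converge to the base densities in $C^1(Q)$, and its means converge. So Assumptions A–C hold with a fixed $L_0$ for all large $N$.

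**One-sample averages.** Let $P^m_\xi$ be the latent densities of $M_\xi$. Since the $F_l$ are independent and $\sigma^2=\theta$, the product of (10) and (11) has mean
$$\varphi(z_3)\Big(1+\kappa(z_3)\sum_{l=0}^J\frac{(-\theta\alpha(z_1))^l}{l!}\,\partial^l_{z_2}g(z_2,u)\Big).$$
For $|z_1|\le\log N$, this is the Taylor expansion of (9). For other $z_1$, the sum is bounded. In environment 3, factor (11) is absent and (10) has mean one. Therefore, in every environment,
$$\|\mathbb EP^m_\xi-P^m\|_{L^1}\le C\theta^{J+1}+C\,\mathbb P^m(|Z_1|>\log N)=o(1/N).\tag{12}$$

**The full sample.** Apply Lemma 5 with $4^kJ$ layers, $\underline P^m=cP^m$ and $\Delta^m=C\sigma\langle z_1\rangle^JP^m$. Each set $\Omega_{r,v}$ restricts $(z_2,u)$ to one cell, so $b_{r,v}\le C\sigma^2h^k$. Each layer has $O(h^{-k})$ cells. By (8), $N^2\sum_vb_{r,v}^2\le C\varepsilon^4$.

Together with (12), this bounds the total variation between the hypotheses by $C\varepsilon^2+o(1)$. For small $\varepsilon$ and large $N$, it is at most $1/3$.

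#### B.1.3 Additive Gaussian Noise

Now let $U$ be a block of $k$ nodes, and put $\mathrm{pa}(1)=\mathrm{pa}(2)=U$. Every node other than 1 and 2 is a standard normal root whose intervention shifts its mean by one.

In (7), take $\xi_{r,v}$ to have a finitely supported law that matches the first $\max\{J,2\}$ moments of $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Since the squared bumps sum to one, each $F(u)$ matches these moments too.

For $i=1,2$, let $v_i=2$ in environment $i$ and $v_i=1$ otherwise. For each sign, define a model with mixing matrix $T_{\pm\theta}$ and independent noises by
$$Z_1=g(U)+v_1\sigma F(U)+\mathcal N(0,\,v_1-v_1^2\theta),$$
$$Z_2=(1\pm\theta)\,g(U)\pm\sigma F(U)+\mathcal N(0,\,v_2-\theta).$$
Each mechanism changes only in its own environment.

**Membership in the class.** At $\sigma=0$, the score difference for node $i\in\{1,2\}$ is $\frac12(z_i-g(u))(e_i-\nabla g(u))$. If a vector $a$ annihilates it on $Q$, then $a_i=a_U^\top\nabla g$ there. The compact support of $g$ forces $a_i=0$ and then $a_U=0$. For a root $i$, the score difference is $e_i$. So Assumption B holds at $\sigma=0$. By (8), Assumptions A and B hold with a fixed $L_0$ for all $\xi$ and all large $N$.

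**One-sample averages.** Suppose that $F(U)$ is replaced by an independent standard normal variable. Given $U$, the pair $(Z_1,Z_2)$ is then Gaussian, with variances $v_1,v_2$ and covariance $\pm v_1\theta$. Since $X_2=Z_2\mp\theta Z_1$,
$$(X_1,X_2)\mid U\ \sim\ \mathcal N\Big(\big(g(U),g(U)\big),\ \operatorname{diag}(v_1,\ v_2-\theta^2v_1)\Big).$$
This law is the same for both signs.

The conditional density of $(Z_1,Z_2)$, as a function of the number $\sigma F(U)$, has derivatives of each order that are uniformly bounded in $L^1$. By Taylor's theorem and moment matching, the replacement changes the averaged one-sample law by $O(\sigma^{J+1})=o(1/N)$.

**The full sample.** Fix a sign, and let $P^m$ be the latent density with $F\equiv0$. Then $|\log(P_\xi^m/P^m)|\le C\sigma\langle z\rangle$. Lemma 5 applies with $\underline P^m=e^{-C\langle z\rangle}P^m$ and $\Delta^m=C\sigma e^{C\langle z\rangle}P^m$.

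The Gaussian tails give $\max_vb_{r,v}\le C\sigma^2h^k$ and $\sum_vb_{r,v}\le C\sigma^2$. Hence $N^2\sum_vb_{r,v}^2\le C\varepsilon^4$. The data laws under the two priors are again within total variation $C\varepsilon^2+o(1)$.

#### B.1.4 The Parametric Term

Use the base model of B.1.2, or the model of B.1.3 with $\sigma=0$. Keep the latent laws fixed, and compare $T=I$ with $T_\theta$ for $\theta=\varepsilon N^{-1/2}$. Shears preserve volume, so differentiating along the shear gives
$$\Big\|\sqrt{p^m\circ T_\theta^{-1}}-\sqrt{p^m}\Big\|_{L^2}^2\le\frac{\theta^2}4\,\mathbb E^m\big[Z_1^2\,[s^m(Z)]_2^2\big]\le C\theta^2 .$$
The last step holds because the scores grow at most linearly. Squared Hellinger distance is subadditive over products, so the data laws are within total variation $C\varepsilon$. Taking the larger of the two separations proves Theorem 1. ∎

### B.2 Proof of Theorem 2

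Set $\eta=\min\{\eta_0/(3L'),\,L^{-3}/6\}$, with $\eta_0$ the smallest value in Lemma 3 over all graphs.

The observed laws in $\mathcal M(L)$ are uniformly tight. Their empirical laws therefore converge in probability in the bounded-Lipschitz metric, uniformly over the class. For large $N$, with probability at least $1-\delta/2$, Lemma 2 applies to the true model and the pilot. Condition on such a pilot.

Then $\hat G=G$, and the valid encoder $A^\circ=BT^{-1}$ satisfies $\|A_0-A^\circ\|\le\eta$. Every candidate in Step 3 lies within $\eta+\sum_tr_t\le3\eta$ of $A^\circ$.

Let $\operatorname{dist}(A)$ be the distance from $A$ to the linear space $\mathcal A(G)A^\circ$. For $E=A(A^\circ)^{-1}-I$, the quantities $\operatorname{dist}(A)$ and $\|E^\perp\|$ agree up to a factor $L'$. Lemma 3, applied to the reparametrized model, gives constants with
$$c_1\operatorname{dist}(A)\le D(A)\le C_1\operatorname{dist}(A)$$
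for all candidates.

Suppose that $\operatorname{dist}(A_t)\le r_t$, as is true for $t=0$. Some net point then has $D\le c_1r_t/4$. If all estimates at this stage have error at most $c_1r_t/8$, then $D(A_{t+1})\le c_1r_t/2$. Hence $\operatorname{dist}(A_{t+1})\le r_{t+1}$.

Since $S=O(\log N)$, for large $N$ we have $N_t\ge N/(8(S-t)^2)$, and so $\rho_{N_t}\le3(S-t)\rho_N$. Each stage uses fresh samples. By Lemma 4 and Markov's inequality, some stage fails with probability at most
$$C\sum_{t<S}\frac{\rho_{N_t}}{r_t}\le\frac C{C_\delta}\sum_{j\ge1}j\,2^{-j}.$$
Choose $C_\delta$ to make this at most $\delta/2$.

If no stage fails, $\operatorname{dist}(\hat A)\le r_S<2C_\delta\rho_N$. By Lemma 1, $\mathcal A(G)A^\circ T\subseteq\mathcal A(G)$, so $\|(\hat AT)^\perp\|\le2LC_\delta\rho_N$.

Finally, $B$ is triangular with singular values at least $L^{-2}$, so $|B_{ii}|\ge L^{-2}$. Since $\|\hat AT-B\|\le3\eta L\le L^{-2}/2$, every diagonal entry of $\hat AT$ has modulus at least $L^{-2}/2$. Thus $\ell_{\rm mix}\le4L^3C_\delta\rho_N$. ∎

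### B.3 Proof of Theorem 3

Let $M$ be the matrix with columns $\mathbb E^iZ-\mathbb E^0Z$. An intervention leaves the laws of non-descendants unchanged, so $M_{ji}=0$ unless $i\in\overline{\mathrm{an}}(j)$. The entries of $M$ are bounded, and $|M_{ii}|\ge1/L$. Hence $M^{-1}$ is bounded, obeys the same zero constraints, and has diagonal entries bounded away from zero.

Sample means estimate $TM$, and therefore $A^*=(TM)^{-1}$, at rate $N^{-1/2}$. Put $Y=A^*X=M^{-1}Z$. Then $Y_{\mathrm{an}(i)}$ is an invertible linear function of $Z_{\mathrm{an}(i)}$, and
$$Y_i=Z_i/M_{ii}+b_i^\top Y_{\mathrm{an}(i)}$$
for some vector $b_i$.

Let $b_i'$ be the least-squares slope, with an intercept, of $Y_i$ on $Y_{\mathrm{an}(i)}$ in environment $i$. The variable $Y_i-b_i'^\top Y_{\mathrm{an}(i)}$ equals $Z_i/M_{ii}$ plus a linear function of the ancestors of $i$. If the intervention is hard, $Z_i$ is independent of its ancestors in that environment. Then $b_i'=b_i$, and the linear function vanishes.

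The estimator forms these residuals from sample means and covariances, using the graph from Step 1. That graph is correct with probability tending uniformly to one. Assumption A bounds fourth moments from above and the eigenvalues of the covariance matrices from below. All coefficients are therefore estimated with error $O_{\mathbb P}(N^{-1/2})$, uniformly. This proves claims 1 and 2.

Optimality follows from B.1.4 applied to the base model of B.1.2, whose interventions are all hard and shift the means. ∎

## References

- E. Acartürk, B. Varıcı, K. Shanmugam and A. Tajer (2024). Sample complexity of interventional causal representation learning. *NeurIPS*.
- L. Birgé and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23.
- Yu. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- J. Jin and V. Syrgkanis (2024). Learning linear causal representations from general environments: identifiability and intrinsic ambiguity. *NeurIPS*.
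- G. Kerkyacharian and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.
- L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics* 1.
- I. Lee, T. Jin and B. Aragam (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.
- R. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.
- C. Squires, A. Seigal, S. Bhate and C. Uhler (2023). Linear causal disentanglement via interventions. *ICML*.
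- B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar and A. Tajer (2023). Score-based causal representation learning with interventions. arXiv:2301.08230.
- B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar and A. Tajer (2025). Score-based causal representation learning: linear and general transformations. *Journal of Machine Learning Research* 26.
- J. Zhang, K. Greenewald, C. Squires, A. Srivastava, K. Shanmugam and C. Uhler (2023). Identifiability guarantees for causal disentanglement from soft interventions. *NeurIPS*.
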